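# A Supermartingale Proof of the Stability of Rational Expectations in Bray's Asset Market

Claude

*Autonomous unpublished manuscript*

Bray (1982) studied an asset market with i.i.d. normal shocks in which uninformed traders know the mean price and mean return, and re-estimate the slope of return on price by least squares at every date. She proved that their estimates converge almost surely to the rational expectations values when a stability parameter $k$ exceeds $-1$. A short proof of this theorem is given under the same assumptions. Two elementary inequalities produce an explicit non-negative supermartingale, and the theorem follows from its convergence. *Journal of Economic Literature* Classification Numbers: C62, D83, D84.

## 1. INTRODUCTION

The subject of this paper is the theorem of Bray [1, Proposition 5] that least squares learning in an asset market leads to rational expectations. The theorem is global: estimates may start far from equilibrium, and nothing confines them to a bounded set. It is delicate because the regressor is the current price, and the price has a pole as a function of the current estimate. Near the pole one observation can outweigh the entire past. When $k>1$, such an observation throws the estimate further from equilibrium than it was before.

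Bray's proof has five lemmas. They show that the estimate has no false limit, that it returns to every neighbourhood of equilibrium, and that it is likely to stay there once enough data have accumulated. The strong Markov property joins these facts together. For the proof of one lemma and part of another, the reader is referred to her working paper [2] or her thesis.

Later methods change the problem or its hypotheses. Bray and Savin [3] treat exogenous regressors. Marcet and Sargent [6, 7] use an associated differential equation, and obtain almost sure convergence with a projection facility, which resets estimates that leave a prescribed set. Evans and Honkapohja [5] dispense with projection. They obtain probability bounds for local convergence, and global convergence under growth and Lipschitz conditions which do not allow for a pole. I know of no proof other than Bray's of the theorem as she states it.

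The proof given here consists in checking that one process, (4.6) below, is a supermartingale wherever the estimate lies. No recurrence argument, local analysis, Markov property or law of large numbers is needed, and no result of [1] is assumed. The probabilistic tool is the theorem that *a non-negative supermartingale converges almost surely to a finite limit* (Chung [4, Section 9.4]).

Several ingredients are borrowed. The idea of measuring distance from equilibrium asymmetrically is Bray's [1, Lemma 2]. She asserts the supermartingale inequality for her distance function only outside a neighbourhood of equilibrium. Her function is constructed in [2], which I have not seen, and it may resemble the one used here. Adding the accumulated drift to a Lyapunov function is the device of Robbins and Siegmund [8]. The telescoping bound on the noise is standard in least squares theory, Lemma 2 is a case of Chebyshev's inequality for oppositely ordered functions, and the last step is the Abel–Dini argument on series. The contribution here is to show that overshooting, like noise, is paid for on average by the fall in the reciprocal of the sum of squared regressors. This makes the supermartingale inequality global.

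Sections 2 and 3 set out the model and its reduced form. Section 4 derives the theorem from two inequalities, which are verified in the Appendix. Section 5 explains the role of $k$, and Section 6 contains closing remarks.

## 2. THE MODEL

The assumptions are those of [1], numbered as they are there. At each date $t=1,2,\ldots$ an asset in supply $s_t$ trades at price $p_t$ and then pays $r_t$. There are $N_u>0$ uninformed traders, who see $p_t$ and the history $h_{t-1}$ of prices and returns. There are $N_i\ge 0$ informed traders, who also see a signal $I_t$, and whose history $H_{t-1}$ includes past signals. The constants $\theta_i$ and $\theta_u$ are positive.

**ASSUMPTION 1.** *The vectors $(I_t,r_t,s_t)$ are exogenous, i.i.d. and normal.*

**ASSUMPTION 2.** *An informed trader's demand is $\theta_i\,(E(r_t\mid H_{t-1},I_t,p_t)-p_t)$.*

**ASSUMPTION 3.** $E(r_t\mid I_t,s_t)=E(r_t\mid I_t)$.

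**ASSUMPTION 4.** *An uninformed trader forecasts $r_t$ by $a_{t-1}+b_{t-1}p_t$, and has demand $\theta_u\,(a_{t-1}+b_{t-1}p_t-p_t)$.*

**ASSUMPTION 5.** *At every date the market clears, at a price which is a function of $(H_{t-1},I_t,s_t)$.*

Write

$$x_t=N_i\theta_iE(r_t\mid I_t)-s_t,\qquad r=Er_t,\qquad p=\frac{Ex_t+N_u\theta_u r}{N_i\theta_i+N_u\theta_u},\qquad z_t=p_t-p .$$

**ASSUMPTION 6.** $\operatorname{var}x_t>0$.

**ASSUMPTION 7.** *A real number $b_0$ and a weight $S_0\ge0$ are given. For $t\ge1$,*

$$S_t=S_0+\sum_{j=1}^t z_j^2,\qquad b_t=\frac{S_0b_0+\sum_{j=1}^t z_j(r_j-r)}{S_t}. \tag{2.1}$$

*For $t\ge 0$, $a_t=r-b_tp$.*

## 3. PRICES AND EXPECTATIONS

Let $\mathcal F_t$ be the sigma field generated by $(I_j,r_j,s_j)$, $j\le t$. By Assumption 5 and induction, $H_t$ is $\mathcal F_t$ measurable. Define

$$k=\frac{N_u\theta_u\operatorname{cov}(r_t,x_t)}{\operatorname{var}x_t},\qquad \bar b=\frac{N_i\theta_i+N_u\theta_u}{N_u\theta_u}>0,$$

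$$v_t=\frac{x_t-Ex_t}{N_u\theta_u},\qquad u_t=r_t-r-kv_t .$$

The pairs $(u_t,v_t)$ are i.i.d. normal with mean zero, and the choice of $k$ makes $u_t$ and $v_t$ uncorrelated. Hence $u_t$, $v_t$ and $\mathcal F_{t-1}$ are mutually independent. Denote the variances by $\sigma_u^2\ge0$ and $\sigma_v^2>0$.

The following reduced form is Bray's. It is rederived for completeness.

**PROPOSITION 1.** *Under Assumptions 1–7, almost surely, for all $t\ge1$,*

$$(\bar b-b_{t-1})\,z_t=v_t, \tag{3.1}$$

$$r_t-r=k(\bar b-b_{t-1})\,z_t+u_t, \tag{3.2}$$

*and moreover $b_{t-1}\ne\bar b$ and $S_t>0$.*

*Proof.* Assumptions 1 and 3 give $E(r_t\mid\mathcal F_{t-1},I_t,s_t)=E(r_t\mid I_t)$. The informed traders' information includes $I_t$ and is included in $(\mathcal F_{t-1},I_t,s_t)$, so their forecast is $E(r_t\mid I_t)$. Market clearing therefore reads

$$(\bar b-b_{t-1})\,p_t=\frac{x_t}{N_u\theta_u}+r-b_{t-1}p=v_t+(\bar b-b_{t-1})\,p .$$

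This is (3.1), and (3.2) follows from the definition of $u_t$. Since $v_t\neq0$ almost surely, neither factor on the left of (3.1) vanishes. ■

By (3.2), the true conditional mean of $r_t$ given $(h_{t-1},p_t)$ is $r+k(\bar b-b_{t-1})z_t$, whereas the uninformed forecast is $r+b_{t-1}z_t$. Expectations are *rational* when the two agree. For $k\ne-1$ this happens exactly when the forecasting coefficients are

$$b^*=\frac{k\bar b}{1+k},\qquad a^*=r-b^*p . \tag{3.3}$$

These are the values (3.10) and (3.11) of [1].

## 4. LEAST SQUARES LEARNING

The main result is Bray's theorem.

**PROPOSITION 2.** *Under Assumptions 1–7, if $k>-1$, then $(a_t,b_t)\to(a^*,b^*)$ almost surely.*

*Proof.* Put $e_t=b_t-b^*$. Since $a_t-a^*=-pe_t$, it is enough to prove that $e_t\to0$. Let

$$\lambda=1+k>0,\qquad c^*=\bar b-b^*=\bar b/\lambda>0,\qquad g_t=\lambda z_t^2/S_t\in[0,\lambda].$$

Equation (2.1) gives $b_t-b_{t-1}=z_t(r_t-r-b_{t-1}z_t)/S_t$. Thus (3.1)–(3.3) yield

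$$v_t=(c^*-e_{t-1})\,z_t, \tag{4.1}$$

$$e_t=(1-g_t)\,e_{t-1}+z_tu_t/S_t. \tag{4.2}$$

Let $L=1+\lambda^2$, and measure the error by

$$f(e)=\begin{cases}Le^2,& e\ge0,\\ e^2,& e<0.\end{cases}$$

The derivative $f'$ is Lipschitz with constant $2L$, so for all $e$ and $h$

$$f(e+h)\le f(e)+f'(e)h+Lh^2. \tag{4.3}$$

Write $e^-=\max(-e,0)$ and, for $t\ge2$, $D_t=1/S_{t-1}-1/S_t$. Two inequalities are needed. They are proved in the Appendix.

**PROPERTY 1.** *For every real $e$ and every $g\in[0,\lambda]$,*

$$f((1-g)e)+ge^2\le f(e)+L(ge^-)^2 .$$

**PROPERTY 2.** *For $t\ge2$,*

$$E(v_t^2D_t\mid\mathcal F_{t-1})\le3\sigma_v^2\,E(D_t\mid\mathcal F_{t-1}).$$

Fix $t\ge2$. Because $c^*>0$, we have $e_{t-1}^-\le|c^*-e_{t-1}|$, and so $|z_t|\,e_{t-1}^-\le|v_t|$ by (4.1). Hence

$$\frac{z_t^2}{S_t^2}\le\frac{S_t-S_{t-1}}{S_tS_{t-1}}=D_t,\qquad (g_te_{t-1}^-)^2\le\lambda^2v_t^2\,\frac{z_t^2}{S_t^2}\le\lambda^2v_t^2D_t. \tag{4.4}$$

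Given $\mathcal F_{t-1}$ and $v_t$, everything on the right of (4.2) is known except $u_t$, which has mean zero and variance $\sigma_u^2$. Applying first (4.3), and then Property 1 and (4.4), gives

$$\begin{aligned}E(f(e_t)\mid\mathcal F_{t-1},v_t)+g_te_{t-1}^2&\le f((1-g_t)e_{t-1})+g_te_{t-1}^2+L\sigma_u^2z_t^2/S_t^2\\&\le f(e_{t-1})+L(\sigma_u^2+\lambda^2v_t^2)D_t .\end{aligned}$$

Now condition on $\mathcal F_{t-1}$ alone and use Property 2. With $C=L(\sigma_u^2+3\lambda^2\sigma_v^2)$,

$$E\big(f(e_t)+g_te_{t-1}^2\mid\mathcal F_{t-1}\big)\le f(e_{t-1})+C\,E(D_t\mid\mathcal F_{t-1}). \tag{4.5}$$

This says that the non-negative process

$$V_t=f(e_t)+\frac{C}{S_t}+\sum_{j=2}^t g_je_{j-1}^2,\qquad t\ge1, \tag{4.6}$$

satisfies $E(V_t\mid\mathcal F_{t-1})\le V_{t-1}$. For each integer $m$, therefore, $V_t\mathbf 1_{\{V_1\le m\}}$ is an integrable non-negative supermartingale. As $V_1$ is finite, $V_t$ converges almost surely to a finite limit.

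Fix a sample path on which $V_t$ has a finite limit and $v_t$ does not tend to zero. Almost every path qualifies, since the $v_t$ are i.i.d. with positive variance. The last two terms of (4.6) are monotone and bounded. Hence $\sum g_te_{t-1}^2<\infty$, and $f(e_t)$ has a finite limit $\ell$.

Suppose that $\ell>0$. Then $e_t$ is bounded, and is eventually bounded away from zero, so $\sum z_t^2/S_t<\infty$. Choose $n\ge 1$ with $\sum_{j>n}z_j^2/S_j\le\frac12$. For every $t>n$,

$$1-\frac{S_n}{S_t}=\sum_{j=n+1}^t\frac{z_j^2}{S_t}\le\sum_{j=n+1}^t\frac{z_j^2}{S_j}\le\frac12 .$$

Thus $S_t\le2S_n$, which forces $z_t\to0$. Since $e_t$ is bounded, (4.1) gives $v_t\to0$, a contradiction. Therefore $\ell=0$ and $e_t\to0$. ■

## 5. THE ROLE OF THE STABILITY PARAMETER

The hypothesis $k>-1$ does two things. It makes $g_t$ positive, so that the systematic part of each revision is in the direction of $b^*$. It also makes $c^*$ positive, so that the pole $\bar b$ lies above $b^*$.

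If $-1<k<1$, then $(1-g_t)^2\le1-(1-k)g_t$, and the squared error could replace $f$. For $k>1$ it cannot. As $b_{t-1}$ approaches the pole, $g_t$ tends to $\lambda$ and $e_t$ tends to $-kc^*$, however large $S_{t-1}$ may be. The squared error is then multiplied by $k^2$.

The two properties deal with overshooting from the two sides. An overshoot from above lands where $f$ has the smaller weight, and by Property 1 it costs nothing. An overshoot from below starts further from the pole than from equilibrium. By (4.4) it costs at most a multiple of $v_t^2D_t$, and by Property 2 this is covered on average by the fall in $C/S_t$.

## 6. CONCLUSIONS

Bray's theorem follows from the convergence of one supermartingale. The same calculation makes her local stability result [1, Lemma 5] explicit. Under the hypotheses of Proposition 2, if $S_0>0$, then (4.5) holds at $t=1$ as well. So $f(e_t)+C/S_t$, $t\ge0$, is a non-negative supermartingale which dominates $e_t^2$. Any non-negative supermartingale $X_t$ satisfies the maximal inequality $P(\sup_tX_t\ge\alpha)\le EX_0/\alpha$ for $\alpha>0$. Hence, for every $\varepsilon>0$,

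$$P\Big(\sup_{t\ge0}|b_t-b^*|\ge\varepsilon\Big)\le\frac{L(b_0-b^*)^2+C/S_0}{\varepsilon^2}.$$

As in [1], the traders know the means and estimate only a slope. Nothing is claimed here about joint estimation of slope and intercept, or about $k\le-1$.

## APPENDIX

Properties 1 and 2 are verified here, in the notation of Section 4.

**LEMMA 1.** *Property 1 holds.*

*Proof.* If $e\le0$, then (4.3) with $h=-ge$ gives $f((1-g)e)\le f(e)-2ge^2+L(ge)^2$, which suffices.

If $e>0$, the right-hand side of Property 1 is $Le^2$. For $g\le1$ the left-hand side is

$$\big(L(1-g)^2+g\big)e^2\le\big(L(1-g)+Lg\big)e^2=Le^2 .$$

For $1<g\le\lambda$ it is

$$\big((1-g)^2+g\big)e^2\le(1+g^2)e^2\le Le^2. \qquad ■$$

**LEMMA 2.** *Property 2 holds.*

*Proof.* Let $W=S_{t-1}(c^*-e_{t-1})^2$, which is positive and $\mathcal F_{t-1}$ measurable. By (4.1),

$$S_{t-1}D_t=\frac{z_t^2}{S_{t-1}+z_t^2}=\frac{v_t^2}{W+v_t^2}.$$

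Put $\kappa=3\sigma_v^2$. Whichever sign $v_t^2-\kappa$ has,

$$(v_t^2-\kappa)\,S_{t-1}D_t=\frac{v_t^2(v_t^2-\kappa)}{W+v_t^2}\le\frac{v_t^2(v_t^2-\kappa)}{W+\kappa}.$$

The last expression has mean zero given $\mathcal F_{t-1}$, because $v_t$ is independent of $\mathcal F_{t-1}$ and $Ev_t^4=3\sigma_v^4=\kappa Ev_t^2$. Taking conditional expectations and dividing by $S_{t-1}$ gives Property 2. ■

## REFERENCES

1. M. M. BRAY, Learning, estimation, and the stability of rational expectations, *J. Econ. Theory* **26** (1982), 318–339.
2. M. M. BRAY, "Learning, Estimation, and the Stability of Rational Expectations," Research Paper No. 550, Graduate School of Business, Stanford, 1980.
3. M. M. BRAY AND N. E. SAVIN, Rational expectations equilibria, learning, and model specification, *Econometrica* **54** (1986), 1129–1160.
4. K. L. CHUNG, "A Course in Probability Theory," 2nd ed., Academic Press, New York, 1974.
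5. G. W. EVANS AND S. HONKAPOHJA, Convergence of learning algorithms without a projection facility, *J. Math. Econ.* **30** (1998), 59–86.
6. A. MARCET AND T. J. SARGENT, Convergence of least squares learning mechanisms in self-referential linear stochastic models, *J. Econ. Theory* **48** (1989), 337–368.
7. A. MARCET AND T. J. SARGENT, Convergence of least-squares learning in environments with hidden state variables and private information, *J. Polit. Econ.* **97** (1989), 1306–1322.
8. H. ROBBINS AND D. SIEGMUND, A convergence theorem for non negative almost supermartingales and some applications, *in* "Optimizing Methods in Statistics" (J. S. Rustagi, Ed.), pp. 233–257, Academic Press, New York, 1971.
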